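# Shell structure of level repulsion in complex symmetric random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-Hermitian symmetry classes A, AI† and AII† have different spacing distributions, yet two close levels repel with the same power in all three; class AI† differs only by a logarithm. Here we show that this agreement ends at three levels. For any fixed number $N\ge k$ of levels and any continuous, positive, rapidly decaying matrix density, we find the asymptotic probability that $k$ levels lie in a disc of radius $s\to0$. It is proportional to $s^{k(k+1)}$ in classes A and AII†. In class AI† the exponents for $k=2,\dots,6$ are $6,11,18,26,35$ instead of $6,12,20,30,42$, and they obey a shell-filling rule. Logarithmic factors are absent exactly when $k=m(m+1)/2$, and the cluster then forms around Jordan blocks of sizes $m,m-1,\dots,1$. We also obtain the limiting shape of a cluster, which is independent of $N$ and of the density. For Gaussian complex symmetric matrices, the same laws hold in the bulk when $N\to\infty$ and $s\to0$ at arbitrary relative rates.

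## I. Introduction

Level repulsion is the simplest signature of symmetry in a random spectrum. In Dyson's Hermitian classes [1], the exponent for a pair of levels identifies the class and determines the probability of every larger cluster. For non-Hermitian matrices, Grobe and Haake found cubic repulsion regardless of symmetry [2], as in the Ginibre ensemble [3]. Hamazaki, Kawabata, Kura and Ueda discovered that transposition symmetry nevertheless produces three spacing distributions, those of classes A, AI† and AII† [4]. Their effective two-level matrices still give $p(s)\propto s^3$ at small $s$, with an extra factor $\log(1/s)$ in class AI†.

Much has since been learned about the Gaussian ensembles. The mean density of class AI† is known [5]. Xiao, Chen and Ryu obtained the joint eigenvalue densities of classes AI† and AII†, and established the two-level laws at every matrix size [6]. Their density for class AII† is a polynomial times the Ginibre density, whereas that for class AI† contains a noncompact orbital integral. Kawabata derived spacing-ratio distributions from these densities, including an elliptic-integral formula for $3\times3$ matrices in class AI† [7]. Distances to the second neighbor have been studied numerically [8,9], and spacing distributions have been fitted by Coulomb gases [10]. To our knowledge, it has not been asked whether the repulsion exponent remains independent of symmetry when more than two levels approach each other.

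We answer this question for clusters of every size (Table I). In class AI†, three or more levels cluster more easily than in the other two classes, by a power of the radius. The reason is that the most probable degeneracy is not the generic one, a single Jordan block. Its Young diagram is built by filling diagonals, just as fermions fill the shells of a two-dimensional oscillator. The logarithm of Ref. [4] comes from the first partially filled shell.

**Table I.** The probability of $k$ levels in a disc of radius $s$ scales as $s^{\alpha_k}[\log(1/s)]^{\ell_k}$. The last column is the Jordan type approached by the matrix. Classes A and AII† have $\ell_k=0$ and type $(k)$.

| $k$ | $\alpha_k$ (A, AII†) | $\alpha_k$ (AI†) | $\ell_k$ (AI†) | Type (AI†) |
|---|---|---|---|---|
| 2 | 6 | 6 | 1 | (1,1) |
| 3 | 12 | 11 | 0 | (2,1) |
| 4 | 20 | 18 | 2 | (2,1,1) |
| 5 | 30 | 26 | 2 | (2,2,1) |
| 6 | 42 | 35 | 0 | (3,2,1) |
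| 7 | 56 | 46 | 3 | (3,2,1,1) |
| 10 | 110 | 85 | 0 | (4,3,2,1) |

Our tools have classical origins. The effective matrices are versal deformations in Arnold's sense [11], or transverse slices in Slodowy's [12], written in a polynomial form like that of Ref. [13]. Sekiguchi studied such slices and their weights for symmetric pairs [14]. Attaching a homogeneous contribution to each nilpotent orbit is the idea of Shalika's germ expansion [15]. The shape formula uses a complex analogue of Anderson's recursion [16]. The large-$N$ analysis combines the Kac–Rice method [5,17] with a known duality for characteristic polynomials [18,19].

Section II fixes the setting, and Sec. III states the results at fixed size. Section IV introduces the effective matrices and derives the shell rule. Section V treats large Gaussian matrices, and Sec. VI concludes. The proofs are completed in Appendices A–D.

## II. Symmetry classes and clusters of levels

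### A. The three classes

Matrices in class A are unconstrained. Those in class AI† satisfy $H=H^T$, and those in class AII† satisfy $H=\Sigma^yH^T\Sigma^y$ with $\Sigma^y=I\otimes\sigma^y$. In class AII†, eigenvalues and Jordan blocks come in Kramers pairs, and we count each pair once. With this convention $H$ has $N$ *levels* $z_1,\dots,z_N$.

To treat the classes together, let $\mathbb K=\mathbb C$, $\mathbb C\oplus\mathbb C$ and $M_2(\mathbb C)$ for classes AI†, A and AII†. Its dimension is $\beta=1,2,4$, which is $f-1$ in the notation of Ref. [4]. Let $\sharp$ be the identity, the swap and the adjugate, respectively, and put $(H^\sharp)_{ij}=(H_{ji})^\sharp$. Each class consists of the $N\times N$ matrices over $\mathbb K$ with $H=H^\sharp$. Their diagonal entries are scalars.

For such matrices, $\det H$ means the determinant, the determinant of the first component, and $\mathrm{Pf}(i\Sigma^yH)$, respectively. The levels are then the zeros of $\det(z-H)$.

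We call an ensemble *regular* if its density $\varrho$ on the class is continuous, everywhere positive, and decays faster than every power of $\|H\|$. Neither invariance nor independence of entries is assumed. Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm, and flat measures are products of $d^2x$ over independent complex entries or coefficients.

### B. Counting clusters

A *test function* $\phi$ is a bounded symmetric Borel function on $\mathbb C^k$ with bounded support. Clusters of size $s$ at the origin are counted by

$$
\Phi_s(H)=\sum_{i_1<\dots<i_k}\phi(z_{i_1}/s,\dots,z_{i_k}/s).\tag{1}
$$

We also consider the distance $d_n$ from a level to its $n$th nearest neighbor, which Ref. [4] uses for unfolding. Let $F_n(s)$ be the expected fraction of levels with $d_n\le s$. We write $L=\log(1/s)$ and $\Delta(z)=\prod_{i<j}(z_i-z_j)$.

## III. Cluster probabilities

### A. Repulsion exponents

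Write

$$
k=\frac{m(m+1)}2+r,\qquad 0\le r\le m.\tag{2}
$$

For class AI† define

$$
\alpha_k=\frac{k(k+1)}2+\frac{m(m+1)(2m+1)}6+r(m+1),\qquad \ell_k=r(m+1-r).\tag{3}
$$

Starting from $(m,m-1,\dots,1,0)$, form the partition $\lambda^+$ by adding one to the first $r$ entries, and $\lambda^-$ by adding one to the last $r$ entries. Zero parts are dropped. For classes A and AII† define $\alpha_k=k(k+1)$, $\ell_k=0$ and $\lambda^\pm=(k)$.

**Theorem 1.** Fix $N\ge k\ge1$, a point $E\in\mathbb C$, and a regular ensemble in one of the three classes. There are constants $C,C'\in(0,\infty)$ such that the following hold as $s\to0$.

(a) We have

$$
\mathbb P\big(\text{at least }k\text{ levels lie in }|z-E|\le s\big)\sim C\,s^{\alpha_k}L^{\ell_k}.\tag{4}
$$

(b) If $k\ge2$, then

$$
F_{k-1}(s)\sim C'\,s^{\alpha_k-2}L^{\ell_k}.\tag{5}
$$

(c) The law of $H$ conditioned on the event in (a) converges weakly. Under the limiting law, $E$ is almost surely an eigenvalue of Jordan type $\lambda^-$.

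In particular, $F_2(s)\propto s^9$ in class AI†, while $F_2(s)\propto s^{10}$ in classes A and AII†.

A planar Coulomb gas with pair factor $|z_i-z_j|^b$ has cluster exponent $2k+bk(k-1)/2$. Matching Eq. (3) requires $b=2$ for $k=2$, $b=5/3$ for $k=3$, and $b\to1$ as $k\to\infty$. Thus no single value, including the fitted value $1.4$ [10], reproduces the repulsion in class AI†.

### B. Universal shape of a cluster

**Theorem 2.** Under the assumptions of Theorem 1, there is a constant $c\in(0,\infty)$ such that every test function satisfies

$$
\mathbb E\,\Phi_s(H-E)=\big(c\,\nu_k(\phi)+o(1)\big)\,s^{\alpha_k}L^{\ell_k}.\tag{6}
$$

Here $\nu_k$ is the locally finite measure

$$
\nu_k(\phi)=\frac1{k!}\int\phi(z)\,|\Delta(z)|^2\,\Psi_k(z)\prod_{i=1}^kd^2z_i.\tag{7}
$$

In classes A and AII†, $\Psi_k=1$. In class AI†, let $\lambda^+=(\lambda_1,\dots,\lambda_q)$ and $k_j=\lambda_j+\dots+\lambda_q$. Then

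$$
\Psi_k(z)=\int\prod_{j=2}^q\frac{dp_j}{2^{k_j}\,|\mathrm{Res}(p_{j-1},p_j)|},\tag{8}
$$

where $p_1(x)=\prod_i(x-z_i)$, $p_j$ runs over monic polynomials of degree $k_j$, and Res is the resultant.

The size $N$, the point $E$ and the density $\varrho$ enter only through $c$. The first nontrivial case is

$$
\Psi_3(z)=\frac12\int_{\mathbb C}\frac{d^2x}{|x-z_1||x-z_2||x-z_3|}.\tag{9}
$$

This is proportional to the area of a period parallelogram of the elliptic curve $y^2=\prod_i(x-z_i)$. It is homogeneous of degree $-1$, which lowers the exponent from 12 to 11.

## IV. Analysis for small matrix polynomials

### A. An effective matrix for each Jordan type

The small matrices of Ref. [4] are perturbations of a diagonalizable double eigenvalue. We need a counterpart for every Jordan type. For a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_q)$ of $|\lambda|$, put $z^\lambda=\mathrm{diag}(z^{\lambda_1},\dots,z^{\lambda_q})$ and

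$$
\mathcal S_\lambda=\big\{P(z)=z^\lambda+R(z):\ R=R^\sharp,\ \deg R_{ij}<\min(\lambda_i,\lambda_j)\big\}.\tag{10}
$$

The *levels* of $P$ are the zeros of $\det P$, and $\Phi_s(P)$ is defined by Eq. (1). The *type* of $P$ is the partition formed by the positive exponents of its Smith form at $z=0$, with Kramers pairs counted once. The space $\mathcal S_{(1^N)}=\{z-H\}$ is the original class, and there the type is the Jordan type of $H$ at $0$.

For $t>0$, the dilation

$$
(t\cdot P)(z)=t^{\lambda/2}P(z/t)\,t^{\lambda/2}\tag{11}
$$

preserves the type and multiplies the levels by $t$. It multiplies the coefficient of $z^e$ in $R_{ij}$ by $t$ to the power $(\lambda_i+\lambda_j)/2-e\ge1$, which we call its weight. Hence $t\cdot P\to z^\lambda$ as $t\to0$, and $\det P$ is monic of degree $|\lambda|$. The flat measure scales by $t^{w(\lambda)}$, where

$$
w(\lambda)=\sum_i\lambda_i(\lambda_i+1)+\beta\sum_{i<j}\lambda_j(\lambda_i+1).\tag{12}
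$$

The reduction to these spaces is exact (Appendix A).

**Lemma 1.** Let $P_0\in\mathcal S_\mu$ have nonempty type $\lambda$. There are $r_0>0$, a neighborhood $\mathcal U$ of $P_0$, and a holomorphic submersion $\Pi:\mathcal U\to\mathcal S_\lambda$ with $\Pi(P_0)=z^\lambda$. The map $\Pi$ preserves the type, and the levels of $\Pi(P)$ are those of $P$ in $|z|<r_0$.

For example, in class AI† the space $\mathcal S_{(2,1)}$ consists of the matrices

$$
\begin{pmatrix}z^2+az+c&b\\ b&z+d\end{pmatrix}.\tag{13}
$$

All three levels are $O(s)$ when $a,d=O(s)$, $b=O(s^{3/2})$ and $c=O(s^2)$. This region has volume of order $s^{11}$, which exceeds the contribution $s^{12}$ of a single Jordan block. In class A the two off-diagonal entries are independent, and the corresponding volume is only of order $s^{14}$.

### B. Shell filling

Call a partition of $k$ *optimal* if it minimizes $w$. Equation (12) gives

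$$
w(\lambda)-k(k+1)=\sum_{i<j}\lambda_j\big[(\beta-2)\lambda_i+\beta\big].
$$

For $\beta=2,4$, the only optimal partition is therefore $(k)$. We assign it depth $0$.

For $\beta=1$, Eq. (12) can be written as a sum over the boxes of the Young diagram:

$$
w(\lambda)=\frac{k(k+1)}2+\sum_{(i,j)\in\lambda}(i+j-1).\tag{14}
$$

There is one box of cost 1, there are two of cost 2, and so on. An optimal partition thus consists of the staircase $(m,\dots,1)$ and one extra box in each of $r$ rows $1\le i_1<\dots<i_r\le m+1$. Every such choice is a partition. The minimum of $w$ is the number $\alpha_k$ in Eq. (3).

Define the *depth* of this partition as $\sum_a(i_a-a)$. It ranges from $0$, attained only by $\lambda^+$, to $\ell_k$, attained only by $\lambda^-$. Recall that $\lambda$ *dominates* $\mu$ if $\lambda_1+\dots+\lambda_i\ge\mu_1+\dots+\mu_i$ for all $i$. For optimal partitions this means $i_a(\lambda)\le i_a(\mu)$ for all $a$, so strict dominance implies smaller depth. An optimal partition of positive depth always has an extra box that can move up one row, lowering the depth by one.

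This explains the logarithms. A matrix can pass through a chain of equally costly degeneracies at a sequence of scales between $s$ and $1$, and each free scale contributes an integral $\int dt/t$. The longest chain has $\ell_k$ steps. Appendix B makes this argument precise.

## V. Clusters in the bulk of large Gaussian matrices

At fixed $N$, one might worry that the asymptotic regime shrinks away as $N$ grows. We exclude this for the Gaussian ensemble of class AI†, with density proportional to $e^{-\|H\|^2/2}$. Its spectrum fills the disc of radius $\sqrt N$ with density $1/\pi$ [5], so the mean spacing is of order one.

**Theorem 3.** Fix $k\ge1$, $0<\epsilon<1$ and a test function $\phi$. For this ensemble,

$$
\mathbb E\,\Phi_s(H-E)=\big(c_k\,\nu_k(\phi)+o(1)\big)\,s^{\alpha_k}L^{\ell_k}\tag{15}
$$

as $N\to\infty$ and $s\to0$ in any manner, uniformly in $|E|\le(1-\epsilon)\sqrt N$. The constant $c_k\in(0,\infty)$ depends only on $k$, and $c_3=75\sqrt2/(512\pi^{5/2})$.

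In the same limit, Eqs. (4) and (5) hold with positive constants depending only on $k$. Here $F_{k-1}(s)$ is replaced by the expected number of levels with $d_{k-1}\le s$ per unit area of the disc $|z|\le(1-\epsilon)\sqrt N$.

In the integrated sense of Eq. (15), the bulk three-point function therefore has the short-distance form

$$
\pi^3R_3(z_1,z_2,z_3)\simeq\frac{75\sqrt{2\pi}}{1024}\,|\Delta(z)|^2\int_{\mathbb C}\frac{d^2x}{|x-z_1||x-z_2||x-z_3|}.\tag{16}
$$

The Ginibre counterpart is $|\Delta(z)|^2/2$.

## VI. Conclusion

We have determined the exponent, the logarithmic factor, the limiting shape and the limiting Jordan type of a small cluster of levels, for regular ensembles of fixed size in classes A, AI† and AII†. The power of repulsion is common to the three classes only for pairs. From the second neighbor on, it separates class AI† from the other two. For Gaussian matrices in class AI†, the exponents and shapes persist in the bulk at large $N$.

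The proofs do not cover discrete entries, non-Gaussian ensembles at large $N$, or many-body models. The dephasing Liouvillian and the transposition-symmetric spin chain of Ref. [4] are natural systems in which to test the law $F_2(s)\propto s^9$.

## Appendix A: Local structure of the effective matrices

### 1. Proof of Lemma 1

Pad $\lambda$ with zeros to the length of $\mu$. There is a matrix $A_0$ over $\mathbb K$, holomorphic and invertible on a closed disc $|z|\le r_0$, with $A_0^\sharp P_0A_0=z^\lambda$. In class A this is the Smith form. In the other classes it is the congruence normal form of a symmetric or antisymmetric matrix of holomorphic germs. It is obtained by pivoting on an entry of least vanishing order and taking square roots of nonvanishing germs.

We work in the Banach space of functions holomorphic in the disc and continuous on its closure. Consider

$$
(a,R)\mapsto(1+a)^\sharp(z^\lambda+R)(1+a),
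$$

where $R$ is as in Eq. (10) and $a$ is lower triangular with scalar diagonal. The derivative at $(0,0)$ has entries

$$
z^{\lambda_j}(a_{ji})^\sharp+R_{ij}\quad(i<j),\qquad 2z^{\lambda_i}a_{ii}+R_{ii}.
$$

By Taylor division, it is an isomorphism onto the functions $F=F^\sharp$. The inverse function theorem gives

$$
A_0^\sharp PA_0=(1+a)^\sharp\,(\Pi(P)\oplus I)\,(1+a)
$$

for $P$ near $P_0$, with $\Pi$ holomorphic and $1+a$ invertible. This proves the claims about levels and type.

The derivative $d\Pi(\dot P)$ at $P_0$ is obtained by truncating the $(i,j)$ entry of $A_0^\sharp\dot PA_0$ modulo $z^{\min(\lambda_i,\lambda_j)}$. This operation annihilates every $a^\sharp P_0+P_0a$ with $a$ holomorphic. Hence $d\Pi$ is onto if every $F=F^\sharp$ can be written as

$$
F=\dot P+a^\sharp P_0+P_0a,\qquad \dot P\text{ tangent to }\mathcal S_\mu.\tag{A1}
$$

For the part $F_1$ of $F$ divisible by $z^{\lambda_1}$, take $a=P_0^{-1}F_1/2$. We may therefore assume that $F$ is a polynomial.

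Assign the excess $e-(\mu_i+\mu_j)/2$ to a term $z^e$ in position $(j,i)$. If $i\le j$ and $e\ge\mu_j$, this term and its mirror image equal $z^\mu a+a^\sharp z^\mu$, where $a$ has a single entry, proportional to $z^{e-\mu_j}$, in position $(j,i)$. Subtracting $P_0a+a^\sharp P_0$ removes the term and creates only terms of smaller excess. Excesses lie in $\frac12\mathbb Z$ and are bounded below, so the process terminates and gives Eq. (A1). After shrinking $\mathcal U$, the map $\Pi$ is a submersion. ∎

### 2. Types that occur

The following is a form of the classical closure order on nilpotent orbits; see Ref. [20] for the symmetric case.

**Lemma 2.** (i) Let $P\in\mathcal S_\mu\setminus\{z^\mu\}$ have type $\lambda$. Then either $|\lambda|<|\mu|$, or $|\lambda|=|\mu|$ and $\lambda$ strictly dominates $\mu$.

(ii) In class AI†, every partition obtained from $\mu$ by moving one box up one row occurs as a type in $\mathcal S_\mu$.

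*Proof.* (i) Suppose $|\lambda|=|\mu|$. The sum of the $j$ smallest Smith exponents is the least vanishing order of the $j\times j$ minors. It cannot decrease in the limit $t\cdot P\to z^\mu$, so $\lambda$ dominates $\mu$.

If $\lambda=\mu$, all entries of $P$ are divisible by $z^{\mu_q}$, where $\mu_q$ is the smallest part. By Eq. (10), the last row and column of $R$ then vanish. Induction on $q$ gives $P=z^\mu$.

(ii) Let the two rows have lengths $a\ge b\ge1$. Replace $\mathrm{diag}(z^a,z^b)$ in $z^\mu$ by

$$
z^{b-1}\begin{pmatrix}1+z+\dots+z^{a-b+1}&i\\ i&z-1\end{pmatrix}.
$$

Its determinant is $z^{a+b}$, and its Smith exponents are $a+1$ and $b-1$. ∎

## Appendix B: Proof of Eq. (6) and Theorem 1

### 1. Induction over Jordan types

Fix $k$, write $\alpha=\alpha_k$ and $\ell=\ell_k$, and define

$$
\nu(\phi)=\int_{\mathcal S_{\lambda^+}}\Phi_1(P)\,dP.\tag{B1}
$$

We show below that this integral is finite. Appendix C identifies $\nu$ with $\nu_k$.

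For $j\ge0$, say that an open subset of $\mathcal S_\mu$ has property $(\mathrm P_j)$ if there is a locally finite measure $\omega$ on it, carried by points whose type is optimal of depth $j$, such that

$$
s^{-\alpha}L^{-j}\int\psi\,\Phi_s\,dP\longrightarrow\nu(\phi)\,\omega(\psi)\tag{B2}
$$

for all $\phi$ and all continuous $\psi$ compactly supported in the subset. Property $(\mathrm P_{-1})$ means instead that $\int\psi\,\Phi_s\,dP=O(s^{\alpha+1/2})$.

These properties are local, by a partition of unity, and $(\mathrm P_j)$ implies $(\mathrm P_{j+1})$ with $\omega=0$. They also pull back through the maps $\Pi$. Indeed, $\Phi_s(P)=\Phi_s(\Pi(P))$ for small $s$, and integration along the fibers of a submersion preserves continuity and compact support.

For $|\mu|=k$, let $j(\mu)$ be the largest depth of an optimal partition dominating $\mu$, or $-1$ if there is none. Put $j(\mu)=-1$ for $|\mu|<k$ and $j(\mu)=\ell$ for $|\mu|>k$.

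**Lemma 3.** The space $\mathcal S_\mu$ has property $(\mathrm P_{j(\mu)})$, and the conclusion extends to continuous, rapidly decaying $\psi$. If $\mu$ is optimal, the limiting measure $\omega_\mu$ is a positive multiple of the point mass at $z^\mu$.

*Proof.* For $|\mu|<k$ we have $\Phi_s=0$. We proceed by increasing $|\mu|$ and, at fixed $|\mu|$, downward in dominance.

Put $j'=j(\mu)-1$ if $\mu$ is optimal, and $j'=j(\mu)$ otherwise. By Lemma 2(i), every type $\lambda$ in $\mathcal S_\mu\setminus\{z^\mu\}$ has already been treated and has $j(\lambda)\le j'$. By Lemma 1, this punctured space has property $(\mathrm P_{j'})$. Denote its measure by $\omega'$ when $j'\ge0$.

Let $|P|$ be the maximum of $|c|^{1/\mathrm{weight}(c)}$ over the coefficients $c$ of $R$, so that $|t\cdot P|=t|P|$. Choose a continuous $\eta_0\ge0$, supported in $[1,2]$, with $\int\eta_0(t)\,dt/t=1$, and put $\eta(P)=\eta_0(|P|)$. Then

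$$
\int\psi\,\Phi_s\,dP=\int_0^\infty t^{w(\mu)}J(t,s/t)\,\frac{dt}t,\qquad J(t,u)=\int\psi(t\cdot P)\,\eta(P)\,\Phi_u(P)\,dP.\tag{B3}
$$

Property $(\mathrm P_{j'})$, applied to $\eta$ and $|\phi|$, gives $|J(t,u)|\le C_b(1+t)^{-b}\kappa(u)$ for every $b$, where

$$
\kappa(u)=\begin{cases}\min(1,u)^{\alpha+1/2},&j'=-1,\\[2pt] \min(1,u)^{\alpha}\,[1+\log_+(1/u)]^{j'},&j'\ge0.\end{cases}
$$

*Case 1: $\mu$ is not optimal.* Then $w(\mu)\ge\alpha+1$. This includes $|\mu|>k$, because the $\alpha_k$ increase strictly. If $j'=-1$, Eq. (B3) is $O(s^{\alpha+1/2})$. If $j'\ge0$, dominated convergence gives Eq. (B2) with

$$
\omega_\mu(\psi)=\int_0^\infty t^{w(\mu)-\alpha}\int\psi(t\cdot P)\,\eta(P)\,\omega'(dP)\,\frac{dt}t.
$$

Dilation preserves types, so $\omega_\mu$ is carried by the required set.

*Case 2: $\mu=\lambda^+$.* Here $w(\mu)=\alpha$ and $j'=-1$. Equation (B3) with $\psi=1$ and $s=1$ gives

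$$
\nu(|\phi|)\le C\int_0^\infty t^\alpha\min(1,t^{-\alpha-1/2})\,\frac{dt}t<\infty.
$$

By scaling and dominated convergence,

$$
s^{-\alpha}\int\psi\,\Phi_s\,dP=\int\psi(s\cdot P)\,\Phi_1(P)\,dP\longrightarrow\psi(z^\mu)\,\nu(\phi).
$$

*Case 3: $\mu$ is optimal of depth $j\ge1$.* The ranges $t<s$ and $t>1$ contribute $O(s^\alpha L^{j-1})$ to Eq. (B3). In between, put $t=s^{1-v}$, so that $dt/t=L\,dv$. For $0<v<1$,

$$
\frac{t^\alpha J(t,s/t)}{s^\alpha L^{j-1}}\longrightarrow v^{j-1}\,\psi(z^\mu)\,\nu(\phi)\,\omega'(\eta),
$$

and the left side is uniformly bounded. Hence Eq. (B2) holds with $\omega_\mu(\psi)=\psi(z^\mu)\,\omega'(\eta)/j$.

It remains to see that $\omega'(\eta)>0$. Lemma 2(ii) and a dilation give a point with $\eta>0$ whose type $\lambda$ is optimal of depth $j-1$. By induction, $\omega'$ near this point is a positive multiple of the fiber measure on $\Pi^{-1}(z^\lambda)$. ∎

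### 2. Application to random matrices

Take $\mu=(1^N)$, for which $j(\mu)=\ell$. The measure $\omega_{(1^N)}$ is carried by matrices of type $\lambda^-$. Such matrices exist in each class: every complex matrix is similar to a symmetric one, and in class AII† one can use $X\oplus X^T$. Near any of them, Lemmas 1 and 3 show that the measure is nonzero. Choosing $\psi(H)=\varrho(H+E)$ proves Eq. (6), with $c=\omega_{(1^N)}(\psi)$.

For integers $x\ge0$ and $k\ge1$,

$$
0\le\binom xk-\mathbf 1_{x\ge k}\le k\binom x{k+1}.\tag{B4}
$$

Let $\phi$ be the indicator of the unit polydisc. Since $\alpha_{k+1}>\alpha_k$, Eqs. (6) and (B4) prove Theorem 1(a). Multiplying $\psi$ by an arbitrary bounded continuous function proves (c).

For (b), take

$$
\phi(z)=\frac1\pi\sum_{i=1}^k\mathbf 1\big\{|z_i|\le1,\ \max_j|z_j-z_i|\le1\big\}.
$$

If $n_a$ is the number of other levels within distance $s$ of $z_a$, then

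$$
s^{-2}\int\Phi_s(H-E)\,d^2E=\sum_a\binom{n_a}{k-1}.\tag{B5}
$$

For $s<1$, its expectation is $s^{-2}\int\psi\,\Phi_s\,dH$ with $\psi(H)=\chi(H)\int\varrho(H+E)\,d^2E$. Here $\chi$ is a continuous cutoff, equal to $1$ if $H$ has a level in $|z|\le1$ and to $0$ if it has none in $|z|\le2$.

On the support of $\chi$ we have $|E|\le\|H+E\|+2$, so $\psi$ decays rapidly and Lemma 3 applies. Equation (B4) and the same result for $k+1$ then allow us to replace $\binom{n_a}{k-1}$ by $\mathbf 1_{n_a\ge k-1}$. This proves (b). ∎

## Appendix C: Derivation of Eqs. (7) and (8)

By Eq. (B1), $\nu$ is the image of $dP$ under $P\mapsto p=\det P$. The flat measure on monic polynomials of degree $k$ is $|\Delta(z)|^2\prod_id^2z_i/k!$. This settles the case $\lambda^+=(k)$.

In class AI†, write an element of $\mathcal S_\lambda$ as

$$
P=\begin{pmatrix}a&b^T\\ b&\tilde P\end{pmatrix},\qquad p=a\tilde p-b^T\mathrm{adj}(\tilde P)\,b,\qquad \tilde p=\det\tilde P.
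$$

Here $a$ is monic of degree $\lambda_1$, and the vector polynomial $b$ has $k_2$ coefficients. For almost every $\tilde P$, the zeros $x_1,\dots,x_{k_2}$ of $\tilde p$ are simple. Fix such a $\tilde P$.

The matrix $\mathrm{adj}\,\tilde P(x_c)$ is symmetric of rank one. Hence $p(x_c)=-y_c^2$, where $y_c$ is a linear function of $b$. By the residue theorem,

$$
\sum_c\frac{y_c^2}{\tilde p'(x_c)}=\frac1{2\pi i}\oint b^T\tilde P^{-1}b\,dz,\tag{C1}
$$

with a contour around all zeros.

Consider the Gram determinant of the right side as a quadratic form in the coefficients of $b$. Dilating $\tilde P$ multiplies it by $t$ to the power

$$
\sum_{i\ge2}\sum_{e=0}^{\lambda_i-1}(2e+1-\lambda_i)=0.
$$

Letting $t\to0$, we may evaluate it at $\tilde P=\mathrm{diag}(z^{\lambda_2},\dots,z^{\lambda_q})$, where it is $\pm1$. Equation (C1) now gives $|\det(\partial y/\partial b)|^2=|\Delta(x)|^2$, that is,

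$$
db=|\Delta(x)|^{-2}\prod_cd^2y_c.
$$

Divide $p=\hat a\tilde p+\rho$ with $\deg\rho<k_2$. At fixed $b$, the polynomial $\hat a$ is a translate of $a$. Interpolation of $\rho$ at the points $x_c$ gives

$$
dp=d\hat a\,d\rho=|\Delta(x)|^{-2}\,d\hat a\prod_cd^2p(x_c).
$$

The image of $d^2y$ under $u=-y^2$ is $d^2u/(2|u|)$. Therefore the image of $da\,db$ is

$$
\frac{dp}{\prod_c2|p(x_c)|}=\frac{dp}{2^{k_2}|\mathrm{Res}(p,\tilde p)|}.
$$

This depends on $\tilde P$ only through $\tilde p$. Iteration and Tonelli's theorem give Eq. (8), which completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

### 1. Moments of the determinant

For Gaussian $H$ of any size and any symmetric $A$,

$$
\mathbb E|\det(H+A)|^{2k}=\frac1{Z_k}\int_{t_l>0}\Delta(t)^4\prod_{l=1}^kt_le^{-t_l}\det(t_l+A^\dagger A)\,dt_l,\tag{D1}
$$

where $Z_k=\prod_{j=1}^k[(2j-1)!\,(2j)!/2]$. For scalar $A$ this is Corollary 3.1 of Ref. [19]. The Grassmann method of Ref. [18] covers general $A$, as follows.

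By unitary congruence, take $A=\mathrm{diag}(a_j)$ with $a_j\ge0$. Let $J=I_k\otimes i\sigma^y$, and let $\theta_j,\theta'_j$ be Grassmann vectors with $2k$ components. For symmetric $S$, $(\det S)^k$ is the Berezin integral of $\exp(\frac12\sum S_{ij}\theta_i^TJ\theta_j)$. Use $\theta'$ for the conjugate determinant. Averaging over $H$ produces

$$
\exp\Big(\frac12\sum_{i,j}\theta_i^TJ\theta_j\;\theta_i'^TJ\theta'_j\Big)=\mathbb E_Q\exp\Big(i\sum_j\theta_j^TQ\theta'_j\Big),
$$

where $Q$ is a $k\times k$ quaternion Ginibre matrix with $\mathbb E\,Q_{ac}Q_{bd}=J_{ab}J_{cd}$.

The integral over $\theta_j,\theta_j'$ is $\mathrm{Pf}[J(a_j^2+Q^\dagger Q)]=\prod_l(a_j^2+t_l)$, where the $t_l$ are the doubly degenerate eigenvalues of $Q^\dagger Q$. Their density is $Z_k^{-1}\Delta(t)^4\prod_lt_le^{-t_l}$ [21]. This proves Eq. (D1).

### 2. Reduction to a pair of $k\times k$ matrices

Let $N\ge2k$. Almost surely the spectrum is simple. Sets of $k$ levels then correspond to invariant $k$-planes, and the bilinear form $u^Tv$ is nondegenerate on each of them.

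For a $k$-plane, choose a unitary $V=(U,U_\perp)$ whose first $k$ columns span it, and write

$$
V^TV=\begin{pmatrix}G&B^T\\ B&G'\end{pmatrix},\qquad V^THV=\begin{pmatrix}S&C^T\\ C&H'\end{pmatrix}.
$$

For fixed $V$, the second matrix has the law of $H$. The nearby plane spanned by $U+U_\perp X$ is invariant exactly when

$$
C+H'X-(B+G'X)(G+B^TX)^{-1}(S+C^TX)=0.
$$

At $X=0$ this says $C=BT$, where $T=G^{-1}S$ is the restriction of $H$ to the plane. The derivative in $C$ is the identity, and the derivative in $X$ is

$$
X\mapsto(H'-BTG^{-1}B^T)X-(G'-BG^{-1}B^T)XT.
$$

Triangularizing $T$, whose eigenvalues we denote by $z_i$, gives its determinant

$$
\mathcal J=\prod_{i=1}^k\det\big[H'-z_iG'+B(z_i-T)G^{-1}B^T\big].
$$

The change of variables from $H$ to (plane, $S$, $H'$) now shows that the expected sum of a function over invariant planes is its integral against

$$
\prod_{j=1}^k\frac{(j-1)!}{(N-j)!}\;\frac{e^{-\|S\|^2/2-\|BT\|^2}}{2^k\pi^{k(k+1)/2}}\;\mathbb E_{H'}|\mathcal J|^2\,dS\,dU.\tag{D2}
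$$

Here $dU$ is the Haar probability measure. The first factor is the volume of the Grassmannian times the normalization $\pi^{-k(N-k)}$ of the density of $C$.

The matrix $G$ is a corner of a circular orthogonal matrix. Its density on symmetric contractions is proportional to $\det(1-G^\dagger G)^{(N-2k-1)/2}$ [22]. Since $V^TV$ is unitary, we can choose $U_\perp$ so that

$$
B=\begin{pmatrix}b\\0\end{pmatrix},\qquad b=(1-G^\dagger G)^{1/2},\qquad G'=(-G^\dagger)\oplus I_{N-2k}.
$$

Unitarity also gives $\|S\|^2/2+\|BT\|^2=\|T\|^2-\|GT\|^2/2$.

Put $g=\sqrt N\,G$, $M=T-E$, $\sigma=gM$ and $\xi_i=z_i-E$. Let $\Omega$ be the space of pairs $(g,\sigma)$ of symmetric matrices with $\det g\ne0$. Equation (D2) becomes

$$
\mathbb E\,\Phi_s(H-E)=\int_\Omega W_{N,E}\,\phi(\xi/s)\,dg\,d\sigma.\tag{D3}
$$

The weight vanishes unless $g^\dagger g<N$, and in that region

$$
W_{N,E}=a_N\det\Big(1-\frac{g^\dagger g}N\Big)^{\frac{N-2k-1}2}e^{-\|M\|^2+\frac{\|g(E+M)\|^2}{2N}}\;\mathbb E\prod_{i=1}^k|D(y_i,\xi_i)|^2.\tag{D4}
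$$

Here

$$
y_i=b(\xi_i-M)g^{-1}b^T+z_ig^\dagger/N,
$$

$$
D(y,\xi)=\frac{e^{-|E|^2/2-\bar E\xi}}{\sqrt{N!}}\det\Big[H'+\big(\sqrt N\,y\big)\oplus\big(-(E+\xi)I_{N-2k}\big)\Big].
$$

Using $dS=N^{-k(k+1)/2}d\sigma$ and the Gaussian limit of the density of $g$, we find

$$
a_N\longrightarrow4^{-k}\pi^{-k(k+1)}\prod_{j=1}^k(j-1)!.
$$

### 3. Limit of the weight and a uniform bound

It suffices to treat sequences with $N\to\infty$, $s\to0$ and $E/\sqrt N\to\zeta$, where $|\zeta|<1$. Put $\tau=1-|\zeta|^2$. By rescaling $s$, assume that $\phi$ is supported in the unit polydisc. Let $\Omega_s\subset\Omega$ be the set where all $|\xi_i|\le s$.

Let $\gamma_l$ be independent gamma variables of shape $N-2k+1$, and put $t_l=\gamma_l-|E+\xi|^2$. Equation (D1) gives

$$
\mathbb E|D(y,\xi)|^{2k}=\frac{e^{k|\xi|^2}}{Z_k}\Big[\frac{(N-2k)!}{N!}\Big]^k\,\mathbb E\Big[\Delta(\gamma)^4\prod_l(t_l)_+\det(t_l+Ny^\dagger y)\Big].
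$$

The variables $(\gamma_l-N)/\sqrt N$ converge, with all moments, to standard normal variables. For these, $\mathbb E\,\Delta^4=\prod_{j=1}^k[(2j)!/2]$ [21]. Also $t_l/N\to\tau$. For $t_l>0$, the ratio $\det(t_l/N+y^\dagger y)/\det(\tau+y^\dagger y)$ lies between $1$ and $(t_l/N\tau)^k$. Hence

$$
\mathbb E|D(y,\xi)|^{2k}=(1+o(1))\,\frac{e^{k|\xi|^2}\,\tau^k\det(\tau+y^\dagger y)^k}{\prod_{j=1}^k(2j-1)!},\tag{D5}
$$

uniformly in all symmetric $y$ and in $|\xi|\le2$.

The function $D$ is holomorphic in $(y,\xi)$. By Eq. (D5) and Cauchy's estimate, it is locally Lipschitz with values in the space of random variables with $2k$ moments, uniformly in $N$. Put $y=-Mg^{-1}$. For compact $K\subset\Omega$, we have $y_i-y\to0$ and $\xi_i\to0$ uniformly on $K\cap\Omega_s$. Hölder's inequality therefore gives

$$
\sup_{K\cap\Omega_s}|W_{N,E}-W_\tau|\to0,\qquad W_\tau=A_k\,\tau^k\det(\tau+y^\dagger y)^k\,e^{-\|M\|^2-\tau\|g\|^2/2},\tag{D6}
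$$

where

$$
A_k=4^{-k}\pi^{-k(k+1)}\prod_{j=1}^k\frac{(j-1)!}{(2j-1)!}.
$$

We next bound the weight on all of $\Omega_s$. Let $x_a\in[0,1)$ be the eigenvalues of $G^\dagger G$, and let $m_a$ be the row norms of $M$ in its eigenbasis. For $0<\delta<1/2$,

$$
\tfrac12\log(1-x_a)\le-\frac{x_a}{2-x_a},\qquad \frac{x_a}2(|E|+m_a)^2\le\frac{x_a|E|^2}{(2-x_a)(1-2\delta)}+(1-\delta)m_a^2.
$$

Since $|\zeta|<1$, the determinant and the exponential in Eq. (D4) have product at most $e^{-\delta(\|g\|^2+\|M\|^2)}$, for small $\delta$ and large $N$.

Put $h(Y)=\det(1+Y^\dagger Y)$, the sum of the squared moduli of all minors of $Y$. It grows by at most a constant factor when $Y$ is multiplied by, or shifted by, bounded matrices. Hölder's inequality and Eq. (D5) thus give, on $\Omega_s$,

$$
W_{N,E}\le C\,e^{-\delta(\|g\|^2+\|M\|^2)}\,\mathcal H,\qquad \mathcal H=\prod_{i=1}^kh\big((\xi_i-M)g^{-1}\big).\tag{D7}
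$$

### 4. Passing to the limit

The function $\mathcal H$ is unbounded near $\det g=0$. We control this region by comparison with the fixed size $N=2k$.

Call a weight $W\ge0$ *tight* if $\int_{\Omega_s}W=O(s^\alpha L^\ell)$ and, for every $\epsilon'>0$, there is a compact $K\subset\Omega$ with

$$
\limsup_{s\to0}\ s^{-\alpha}L^{-\ell}\int_{\Omega_s\setminus K}W\,dg\,d\sigma\le\epsilon'.
$$

*The weight $W_{2k,0}$ is tight.* Take $\phi$ to be the indicator of the unit polydisc. The first condition is Eq. (6). The finite measure $\varrho\,\omega_{(1^{2k})}$ is carried by matrices for which $0$ has multiplicity exactly $k$. Choose a compact set of these matrices carrying all but an arbitrarily small part of its mass.

Let $0\le\chi\le1$ be a continuous cutoff equal to $1$ on this set. Take its support compact and so close to the set that the $k$ small levels stay separated from the others. Their spectral subspace then varies continuously, and it is nondegenerate because the Riesz projection is symmetric. The corresponding pairs $(g,\sigma)$ form a compact set $K\subset\Omega$. For small $s$, Eq. (D2) gives

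$$
\int_{\Omega_s\setminus K}W_{2k,0}\,dg\,d\sigma\le\mathbb E[(1-\chi)\Phi_s].
$$

Lemma 3 now yields the second condition.

*The bound in Eq. (D7) is tight.* For polynomials $f_i$ of bounded degree in a fixed number of Gaussian variables,

$$
\mathbb E\prod_{i=1}^k|f_i|^2\ge c\prod_{i=1}^k\mathbb E|f_i|^2
$$

with $c>0$. This follows by compactness, since a product of nonzero polynomials is nonzero. For $k\times k$ Gaussian $H'$, the second-moment case of Eq. (D1) gives $\mathbb E|\det(H'+Y)|^2\ge h(Y)$. When $N=2k$ and $\|g\|\le1$, the matrix $b^{-1}$ is bounded. Consequently,

$$
\mathcal H\le C\,W_{2k,0}\qquad\text{on }\{\|g\|\le1,\ \|M\|\le1\}.\tag{D8}
$$

For $R\ge1$, the map $(g,M)\mapsto(g/R,M/R)$ preserves $\mathcal H$, sends $\Omega_s$ into itself, and scales $dg\,d\sigma$ by $R^{-3k(k+1)}$. Thus the restriction of $\mathcal H$ to $\{\|g\|,\|M\|\le R\}$ is tight. Its integral over $\Omega_s$ is at most $CR^{3k(k+1)}s^\alpha L^\ell$, with $C$ independent of $R$. Summing over dyadic $R$ against the Gaussian factor proves the claim.

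Finally, write $g=A^TA$ locally, with $A$ holomorphic in $g$, and put $\sigma=A^T\Sigma A$. Then $M$ is similar to the symmetric matrix $\Sigma$, and $dg\,d\sigma=|\det g|^{k+1}dg\,d\Sigma$. By Lemma 3,

$$
s^{-\alpha}L^{-\ell}\,\phi(\xi/s)\,dg\,d\sigma\longrightarrow\nu_k(\phi)\,\tilde\omega,\qquad \tilde\omega=|\det g|^{k+1}\,dg\;\omega_{(1^k)}(d\Sigma),
$$

against compactly supported continuous functions on $\Omega$. Together with Eq. (D6) and tightness, this proves Eq. (15), with

$$
c_k=\int_\Omega W_\tau\,d\tilde\omega\in(0,\infty).\tag{D9}
$$

The substitution $g\to g/\sqrt\tau$ at fixed $M$ scales $\tilde\omega$ by $\tau^{-k(k+1)}$ and turns $W_\tau$ into $\tau^{k(k+1)}W_1$. Hence $c_k$ does not depend on $\zeta$.

The bulk versions of Eqs. (4) and (5) follow from Eqs. (B4) and (B5). For the latter, the sum over levels in a disc of radius $R$ lies between the integrals over $|E|\le R-s$ and $|E|\le R+s$.

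### 5. The constant $c_3$

For $k=1$, Eq. (D9) gives $c_1=(4\pi^2)^{-1}\int|g|^2e^{-|g|^2/2}d^2g=1/\pi$, in agreement with the bulk density.

For $k=3$, the points of type $(2,1)$ are $M=vv^Tg$, where $v\ne0$ is determined up to sign and $v^Tgv=0$. A change of basis brings any such pair to $v=e_1$, with $g$ the antidiagonal unit matrix. Fix $\sigma_{23}=0$ and $\sigma_{33}=1$. Eliminating the third row and column of $zg-\sigma$ gives

$$
\begin{pmatrix}(z-\sigma_{13})^2-\sigma_{11}&-\sigma_{12}\\ -\sigma_{12}&z-\sigma_{22}\end{pmatrix}.
$$

Comparison with Eq. (13) shows that the limiting measure at this point is $\frac14d^2\sigma_{23}\,d^2\sigma_{33}=d^2v_1\,d^2v_2$. This equals $4\,\delta^{(2)}(v^Tgv)\,dv$. Accounting for the sign of $v$ and undoing the change of basis, we obtain

$$
\tilde\omega=2\,|\det g|^5\,\delta^{(2)}(v^Tgv)\,dv\,dg.
$$

By unitary invariance, put $v=\sqrt x\,e_1$, with $dv=\frac12\pi^3x^2dx$. The delta function contributes $x^{-2}$ and forces

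$$
g=\begin{pmatrix}0&u^T\\ u&g'\end{pmatrix},\qquad u\in\mathbb C^2.
$$

Then $\|M\|^2=x^2|u|^2$ and $h(y)=1+x^2$. After rotating $u$ to the first axis, $|\det g|=|u|^2|g'_{22}|$. The integrals over $u$ and $g'$ equal $720\pi^2(1+x^2)^{-7}$ and $30\sqrt2\,\pi^{7/2}$. Since $A_3=1/(23040\pi^{12})$,

$$
c_3=A_3\cdot\pi^3\cdot720\pi^2\cdot30\sqrt2\,\pi^{7/2}\int_0^\infty\frac{dx}{(1+x^2)^4}=\frac{75\sqrt2}{512\,\pi^{5/2}}.
$$

This completes the proof of Theorem 3. ∎
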